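\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Correcting random hyperplane tessellations: optimal distortion at every scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K$ be a subset of the sphere with Gaussian mean width $w(K)$, cut by $m=O(\delta^{-3}w(K)^2)$ random hyperplanes. We show that changing at most a $\delta$ fraction of the sign vector of each point yields an embedding into the Hamming cube whose error on a pair at angle $\vartheta$ is at most $\delta^{3/2}/\sqrt{\delta+\sin\vartheta}$. This bound is optimal among all maps into the cube, at every scale, and the uncorrected sign map does not satisfy it. In particular, Hamming distances between strings of $O(\e^{-2}w(K)^2)$ bits determine all inner products in $K$ up to $\e$. Thus the rate conjectured by Plan and Vershynin, which fails for uniform tessellations, is attained after the correction on all pairs that are neither close nor nearly antipodal.
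\end{abstract}

\maketitle

\section{Introduction}

An arrangement of $m$ hyperplanes assigns a string of $m$ signs to every point of a set $K\subseteq S^{n-1}$. We ask how accurately the geometry of $K$ can be read from the Hamming distances between these strings, and how much is gained if a few signs may be changed.

Let $d(x,y)=\pi^{-1}\arccos\ip xy$, and let $d_H$ be the normalized Hamming distance on $\{-1,1\}^m$. Throughout, $A$ is an $m\times n$ matrix with independent standard Gaussian rows $a_1,\dots,a_m$. The hyperplanes $a_i^\perp$ form a \emph{$\delta$-uniform tessellation} of $K$ if $d_A(x,y):=d_H(\sign Ax,\sign Ay)$ satisfies
\begin{equation}\label{eq:uniform}
|d_A(x,y)-d(x,y)|\le\delta,\qquad x,y\in K.
\end{equation}
Plan and Vershynin \cite{PV} proved that this holds with high probability when $m\ge C\delta^{-6}w(K)^2$, where $w(K)=\E\sup_{x\in K}|\ip{a_1}x|$. They conjectured that $C\delta^{-2}w(K)^2$ well chosen hyperplanes suffice. Oymak and Recht \cite{OR} replaced $\delta^{-6}$ by $\delta^{-4}\log(1/\delta)$, and by $\delta^{-4}$ after a preliminary linear sketch. Dirksen and Strachan \cite{DStr} showed that Gaussian hyperplanes cannot do better than $\delta^{-3}$ in general.

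Our main result reaches the exponent $3$ and then goes past this barrier. It is stated in terms of the \emph{separation}
$$
s(x,y)=\sqrt{1-\ip xy^2},
$$
which is comparable to $\min(\|x-y\|_2,\|x+y\|_2)$.

\begin{theorem}[Corrected random tessellations]\label{thm:main}
Let $K\subseteq S^{n-1}$ be nonempty, let $\delta\in(0,1)$, and let
$$
m\ge C\delta^{-3}w(K)^2.
$$
With probability at least $1-\exp(-c\delta^3m)$ there is a map $f:K\to\{-1,1\}^m$ such that, for all $x,y\in K$,
\begin{gather}
d_H(f(x),\sign Ax)\le\delta,\label{eq:close}\\
\big|d_H(f(x),f(y))-d(x,y)\big|\le\delta\,\sqrt{\frac{\delta}{\delta+s(x,y)}}.\label{eq:main}
\end{gather}
\end{theorem}

So one map has error at most $\delta$ on all pairs and error $O(\delta^{3/2})$ on pairs of constant separation.

\begin{remark}[The nature of the correction]
If $m\le n$, every sign vector labels a cell of the tessellation of the sphere. Then $f$ assigns to $x$ a cell at most $\delta m$ steps away from its own. The choice depends on $K$ and $A$. We do not claim that $f$ is the sign map of some other arrangement, or that it can be computed quickly.
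\end{remark}

\subsection{Inner products from one bit per coordinate}

A linear map into $\R^m$ preserves the inner products in $K$ up to $\e$ once $m\ge C\e^{-2}w(K)^2$; see \cite{G,KM}. The same number of binary coordinates turns out to be enough.

\begin{corollary}[Inner products]\label{cor:inner}
Let $\e\in(0,1)$ and $m\ge C\e^{-2}w(K)^2$. Then there is a map $f:K\to\{-1,1\}^m$ with
$$
\big|\cos\big(\pi d_H(f(x),f(y))\big)-\ip xy\big|\le\e,\qquad x,y\in K.
$$
\end{corollary}

\begin{proof}
Take $\delta^{3/2}=\e/9$. If $\Delta$ is the right side of \eqref{eq:main}, Taylor's formula bounds the error by $\pi s(x,y)\Delta+\pi^2\Delta^2/2\le9\delta^{3/2}$.
\end{proof}

\subsection{Uniform tessellations}

If we discard the square root in \eqref{eq:main}, we still recover the main theorem of \cite{PV}, with the same probability and the best possible exponent.

\begin{corollary}[Random uniform tessellations]
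If $m\ge C\delta^{-3}w(K)^2$, then \eqref{eq:uniform} holds with probability at least $1-2\exp(-c\delta^2m)$.
\end{corollary}

\begin{proof}
We may assume that $K$ is closed. By Theorem~\ref{thm:main} for $\delta/6$, the variable $\sup_{K\times K}|d_A-d|$ has a median at most $\delta/2$. Changing one row of $A$ changes it by at most $1/m$, so the bounded differences inequality applies.
\end{proof}

\subsection{Optimality}

Taking $\delta^3=r\e^2$ in Theorem~\ref{thm:main}, we see that $Cr^{-1}\e^{-2}w(K)^2$ bits give accuracy $\e$ on all pairs with $s(x,y)\ge r$. In the worst case no map does better, even one designed for a single value of $r$.

\begin{theorem}[Lower bound at each scale]\label{thm:lower}
Let $0<r\le1/4$, $0<\e\le r/300$ and $w^2\ge C(1+r^2\log(r/\e))$. There is a finite subset $K$ of a sphere with $w(K)\le w$ and the following property. If $f:K\to\{-1,1\}^m$ satisfies $|d_H(f(x),f(y))-d(x,y)|\le\e$ whenever $s(x,y)\ge r$, then
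$$
m\ge c\,r^{-1}\e^{-2}w^2.
$$
\end{theorem}

The correction cannot be omitted, because the sign map gains nothing from separation.

\begin{proposition}[The uncorrected map]\label{prop:sign}
Let $0<\e\le1/20$, $w\ge4$ and $C/\e\le m\le c\,\e^{-3}w^2$. There is a subset $K$ of a sphere with $w(K)\le w$ such that, with probability at least $0.9$, some orthogonal $x,y\in K$ satisfy $|d_A(x,y)-d(x,y)|>\e$.
\end{proposition}

\subsection{Related work: binary encodings}

The exponent $3$ was identified as an obstruction for affine Gaussian hyperplanes by Dirksen, Mendelson and Stollenwerk \cite{DMS}. Proposition~\ref{prop:sign} is a variant of their example and that of \cite{DStr}. Dirksen and Stollenwerk \cite{DSto} gave a fast, data-independent binary encoding of inner products. In terms of the mean width alone, their bound is $\e^{-4}w(K)^2$ up to logarithms. Alon and Klartag \cite{AK} found the optimal size of inner product sketches of finite sets, using randomized rounding. With an unrestricted decoder that knows $K$, the index of a point in an $\e$-net is a sketch of size $C\e^{-2}w(K)^2$. The point of Corollary~\ref{cor:inner} is that its decoder sees only a Hamming distance.

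\subsection{Related work: methods}

Chaining for products of signs appears in \cite{OR}, and thickened hyperplanes underlie the soft Hamming distance of \cite{PV}. The use of the minimax theorem to find a vector with many prescribed inner products comes from terminal embeddings \cite{MMMR,NN}. Our truncation at a height depending on the level follows Ossiander \cite{O}, and the localization in Lemma~\ref{lem:tests} is of the kind developed in \cite{BBM}. Theorem~\ref{thm:lower} builds on the encoding argument of Larsen and Nelson \cite{LN}.

\subsection{Overview of the argument}

We change the sign of $x$ mostly on hyperplanes that pass near $x$. Few hyperplanes pass near both points of a separated pair (Section~\ref{sec:layers}), so the corrections at two points hardly interact. This turns the quadratic conditions \eqref{eq:main} into one linear program for each $x$, which asks $x$ to cancel its own share of the error against every $y$.

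The dual program concerns averages of sign functions, which we study in Section~\ref{sec:tests}. Such an average can create a large error only if it is large on a substantial part of the hyperplanes near $x$. In that case, changing signs on those hyperplanes gains at least as much. We make this comparison in Section~\ref{sec:proof} and then round the fractional solution. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Notation}

The letters $C,c$ stand for positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We set $\sign0=1$. For $u\in\R^n$, we regard $g_u=\ip gu$ and $\chi_u=\sign g_u$ as functions of $g\in\R^n$. We write $P$ for the standard Gaussian measure and its integral, and $P_m\gamma=m^{-1}\sum_i\gamma(a_i)$. Vectors in $\R^m$ are viewed as functions on $\{a_1,\dots,a_m\}$. Recall that $P(\chi_u\chi_v)=1-2d(u,v)$ for unit vectors $u,v$.

\section{Chains and layers}\label{sec:layers}

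In Sections~\ref{sec:layers}--\ref{sec:proof} we fix a number $w\ge\max(1,w(K))$ and assume $m\ge8w^2$. Put
$$
\rho=(w^2/m)^{1/3},\qquad\eta_j=4^jw^2/m,
$$
and define the integer $J\ge1$ by $\rho\le2^{-J}<2\rho$. Then $2^{-J}/8\le\eta_J\le2^{-J}$. An event is called \emph{likely} if its probability is at least $1-e^{-3w^2}$.

\subsection{Three tools}

\begin{lemma}[Chains]\label{lem:chains}
There are maps $x\mapsto x_j$ from $K$ to $K$, $j\ge0$, such that the \emph{prefix} $(x_0,\dots,x_j)$ takes at most $\exp(C4^jw^2)$ values, and
$$
\sum_{j\ge0}2^j\|x-x_j\|_2\le\frac14,\qquad|\ip{x-x_j}y|\le4^{-j},\qquad x,y\in K.
$$
\end{lemma}

\begin{proof}
By the majorizing measure theorem \cite{T}, there are partitions $\mathcal A_t$ of $K$ into at most $2^{2^t}$ sets such that the sets $A_t(x)\ni x$ satisfy $\sum_t2^{t/2}\diam A_t(x)\le C_0w$. Let $t_0\ge0$ be the least integer with $2^{t_0/2}\ge4C_0w$. Then $\sum_j2^j\diam A_{t_0+2j}(x)\le1/4$.

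By the dual Sudakov inequality \cite[Section 3.3]{LT}, the unit ball splits into at most $\exp(Cw^2/\tau^2)$ sets of diameter at most $\tau$ in the seminorm $\sup_{y\in K}|\ip\cdot y|$. Hence each member of $\mathcal A_{t_0+2j}$ splits into at most $\exp(C4^jw^2)$ pieces of diameter at most $4^{-j}$ in this seminorm. Choose a point in each piece, and let $x_j$ be the point chosen in the piece of $x$.
\end{proof}

A \emph{margin of size $\alpha$} is a function $\alpha_0+\sum_i|g_{u_i}|$ with $\alpha_0\ge0$ and $\alpha_0+\sum_i\|u_i\|_2\le\alpha$.

\begin{lemma}[Two slabs]\label{lem:slabs}
Let $u,v$ be unit vectors, let $X,Y$ be margins of sizes $\alpha,\beta>0$, and let $\xi=g_z$ with $\|z\|_2\le1$. Then $P\{|g_u|\le X\}\lesssim\alpha$ and
$$
P\big(e^{\xi^2/8}\one\{|g_u|\le X,\ |g_v|\le Y\}\big)\lesssim\frac{\alpha\beta}{s(u,v)+\alpha+\beta}.
$$
\end{lemma}

\begin{proof}
Suppose $s(u,v)>0$, and write $g=g'+g''$ with $g'$ the projection onto the span of $u,v$. Then $X(g)\le\alpha\|g'\|_2+X(g'')$, likewise for $Y$, and $\xi^2\le2\|g'\|_2^2+2\xi(g'')^2$. Fix $g''$ and an integer $t\ge1$. The points $g'$ of the event with $t-1\le\|g'\|_2<t$ lie in a parallelogram of area $4(\alpha t+X(g''))(\beta t+Y(g''))/s(u,v)$. At these points the density of $g'$ times $e^{\xi^2/8}$ is at most $e^{-(t-1)^2/4}e^{\xi(g'')^2/4}$. Sum over $t$ and integrate in $g''$ by H\"older's inequality with exponents $6,6,3/2$. This gives the bound $C\alpha\beta/s(u,v)$. The same computation on the line spanned by $u$, or by $v$, gives the bounds $C\alpha$ and $C\beta$ for a single slab. Take the least of the three.
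\end{proof}

\begin{lemma}[Deviations at all levels]\label{lem:dev}
Consider an i.i.d.\ sample of size $m$ from any distribution $P$, and families of functions $\mathcal G_i$, $i\ge0$, with $|\mathcal G_i|\le\exp(C4^iw^2)$. There is a random variable $Z\ge1$ such that $\E Z\le C'$, the event $Z\le C'$ is likely, and for all $i$ and $\gamma\in\mathcal G_i$,
\begin{align}
P_m\gamma&\le P(e^\gamma-1)+Z\eta_i,\label{eq:dev1}\\
|(P_m-P)\gamma|&\le4Z\big(\sqrt{\eta_iP\gamma^2}+\eta_i\big)\qquad\text{if }|\gamma|\le4.\label{eq:dev2}
\end{align}
\end{lemma}

\begin{proof}
We have $\E\exp(mP_m\gamma-mP(e^\gamma-1))\le1$. So the least $Z\ge1$ for which \eqref{eq:dev1} holds exceeds $t\ge1$ with probability at most $\sum_i\exp((C-t)4^iw^2)$. For \eqref{eq:dev2}, first add to $\mathcal G_i$ the functions $\pm\lambda\gamma$ with $\lambda=\min(1/4,\sqrt{\eta_i/P\gamma^2})$, and use $e^t-1\le t+t^2$ for $|t|\le1$.
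\end{proof}

\subsection{Layers around a point}

For $x\in K$ and $j\ge1$ let $z_j=x_j-x_{j-1}$ and $\xi_j=g_{z_j}/\|z_j\|_2$, with $\xi_j=0$ if $z_j=0$. Lemma~\ref{lem:chains} gives
\begin{equation}\label{eq:z}
\sum_{j\ge1}2^j\|z_j\|_2\le1,\qquad\ip{x_j}{x_k}\ge\frac12,\qquad\sup_{y\in K}|\ip{z_j}y|\le5\cdot4^{-j}.
\end{equation}
For $k\ge0$ define
$$
Q_k^x=\sum_{1\le i\le k}2^{i-k}|g_{z_i}|,\qquad R_k^x=\sum_{i>k}|g_{z_i}|,\qquad\LL_k^x=\{|g_x|\le Q_k^x+R_k^x\}.
$$
We drop the superscript when the point is clear. The function $Q_k+R_k$ is a margin of size $2^{-k}$, the \emph{layers} $\LL_k$ decrease with $k$, and
\begin{equation}\label{eq:off}
\chi_{x_j}=\chi_x\quad\text{outside }\LL_k,\qquad j\ge k.
\end{equation}

Let $h_0^x=\chi_{x_0}$, let $h_j^x=\chi_{x_j}-\chi_{x_{j-1}}$ for $j\ge1$, and let $W_j^x=\{h_j^x\ne0\}$. For $j\ge1$ we have $|g_{x_j}|+|g_{x_{j-1}}|=|g_{z_j}|$ on $W_j$. Therefore
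\begin{equation}\label{eq:wedge}
|g_x|\le R_{j-1}\quad\text{and}\quad|g_{x_k}|\le R_{j-1}\quad\text{on }W_j,\qquad k\ge j\ge1.
\end{equation}
In particular $W_j\subseteq\LL_{j-1}$. For $1\le j\le J$, the margin $R_{j-1}$ has size $2^{-j}b_j(x)$, where
$$
b_j(x)=2^j\sum_{i\ge j}\|z_i\|_2+2^{j-J}.
$$
Setting $b_0(x)=1$, we have $\sum_{j=0}^Jb_j(x)\le5$.

We also need a subset of $\LL_k$ that depends only on the prefix $(x_0,\dots,x_k)$. Let $\Pi_k$ be the orthogonal projection onto $x_k^\perp$, and for $k\ge1$ put
$$
\tau_k=\frac12\sum_{j<k}2^{j-k}|\ip g{\Pi_kx_j}|,\qquad M_k=\{|g_{x_k}|\le\tau_k\}.
$$
Since $\Pi_kx_j=x_j-x_k+(1-\ip{x_j}{x_k})x_k$, we have $2\tau_k\le Q_k+|g_{x_k}|$. Hence
\begin{equation}\label{eq:M}
|g_{x_k}|\le Q_k\ \text{ on }M_k,\qquad M_k\subseteq\LL_k.
\end{equation}
If $\chi_{x_i}\ne\chi_{x_k}$, then $|g_{x_k}|\le2|\ip g{\Pi_kx_i}|$ by \eqref{eq:z}. So $|g_{x_k}|\le8\cdot2^{k-j}\tau_k$ on $W_j$ for $1\le j\le k$. Conditioning on $\Pi_kg$ and using the concavity of $t\mapsto P\{|g_{x_k}|\le t\}$, we get
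\begin{equation}\label{eq:thin}
P(W_j\cap E)\le8\cdot2^{k-j}P(M_k\cap E)\quad\text{for every event $E$ determined by }\Pi_kg.
\end{equation}

\subsection{Hyperplanes near two points}

\begin{lemma}[Intersections of layers]\label{lem:overlap}
For $0\le t\le k$ let $p_{k,t}(x,y)=2^{-k-t}/(s(x,y)+2^{-t})$.

(a) It is likely that $P_m(\LL_k^x\cap\LL_t^y)\lesssim p_{k,t}(x,y)+\eta_k$ for all $x,y\in K$ and $t\le k$. In particular, $P_m(\LL_k^x)\lesssim2^{-k}+\eta_k$.

(b) For each fixed Borel set $W$ there is a random variable $Z\ge1$ with $\E Z\le C$ such that $P_m(W\cap\LL_t^y)\lesssim p_{k,t}(x,y)+Z\eta_t$ for all $x,y\in K$ and $t\le k$ with $W\subseteq\LL_k^x$.
\end{lemma}

\begin{proof}
The function $\lambda_k^x=2^{k-1}(|g_{x_k}|-Q_k^x)_+$ is determined by $(x_0,\dots,x_k)$. On $\LL_k^x$ we have
$$
\lambda_k^x\le2^kR_k^x=\sum_{i>k}\beta_i2^{k-i}|\xi_i|,\qquad\text{where }\beta_i=2^i\|z_i\|_2,\quad\sum_i\beta_i\le1.
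$$
We claim that for every $\lambda\in[0,\infty]$,
\begin{equation}\label{eq:pointwise}
\one\{\lambda\le2^kR_k^x\}\le\one\{\lambda\le1\}+4\sum_{i>k}\beta_i4^{k-i}\xi_i^2\,\one\{\lambda\le|\xi_i|\}.
\end{equation}
Indeed, let $1<\lambda\le2^kR_k^x$. The terms with $|\xi_i|<\lambda$ contribute at most $\lambda/2$ to $2^kR_k^x$. The others thus contribute at least $1/2$, and the Cauchy--Schwarz inequality gives \eqref{eq:pointwise}.

(a) Take $\lambda=\max(\lambda_k^x,\lambda_t^y)$. On $\LL_k^x\cap\LL_t^y$, either $\lambda\le2^kR_k^x$ or $\lambda\le2^tR_t^y$. Apply \eqref{eq:pointwise} to $(x,k)$ and to $(y,t)$. Then apply \eqref{eq:dev1} to the functions $\one\{\lambda\le1\}$ at level $k$ and $\frac18\xi_i^2\one\{\lambda\le|\xi_i|\}$ at level $\max(i,k)$; Lemma~\ref{lem:chains} bounds their number as required. Each such function $\gamma$ satisfies
$$
e^\gamma-1\le2e^{\xi^2/8}\one\{\lambda\le1+|\xi|\}
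$$
with $\xi=0$ or $\xi=\xi_i$. Where $\lambda\le1+|\xi|$, we have $|g_x|\le Q_k^x+R_k^x+2^{1-k}(1+|\xi|)$, which is a margin of size $5\cdot2^{-k}$, and similarly for $(y,t)$. So $P(e^\gamma-1)\lesssim p_{k,t}(x,y)$ by Lemma~\ref{lem:slabs}. Finally, $4^{k-i}\eta_i=\eta_k$, and $4^{t-i}\eta_{\max(i,k)}\le\eta_k$ for $i>t$.

(b) Take $\lambda=\lambda_t^y$ on $W$ and $\lambda=\infty$ elsewhere, and use \eqref{eq:pointwise} for $(y,t)$ only. The functions now have levels $t$ and $i$, their integrals are bounded as before, and $4^{t-i}\eta_i=\eta_t$.
\end{proof}

\section{Toward Theorem~\ref{thm:main}: averages of sign functions}\label{sec:tests}

\subsection{The critical level of a pair}

For $x,y\in K$ put $\sigma=s(x,y)+2^{-J}\le3/2$. Let $l=l(x,y)$ be the largest integer in $[0,J]$ with $\eta_l\le4^{-l}/\sigma$; it exists because $\eta_0\le1/8$. Then
\begin{equation}\label{eq:critical}
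\eta_l\le\frac{4^{-l}}\sigma\le16\eta_l,\qquad\text{that is,}\qquad\eta_l^2\le\frac{\eta_0}\sigma\le16\eta_l^2.
\end{equation}
The upper bound follows from maximality if $l<J$, and from $\sigma\ge2^{-J}$ if $l=J$. Our goal is an error $O(\eta_l)$ on the pair $x,y$.

By \eqref{eq:critical}, $16^{-l}\le16\cdot8^{-J}\sigma$. This gives $3J\le4l+4$ and $2^{-l}\le2\sigma$. Since $s$ is $1$-Lipschitz in each variable and $\|y-y_l\|_2\le2^{-l}/4$, we obtain
\begin{equation}\label{eq:sep}
\lfloor(J-l)/2\rfloor\le l,\qquad s(x,y_l)+2^{-J}\ge\sigma/2.
\end{equation}

\subsection{Tests}

A \emph{test at $x$} is a random pair $(\zeta,y)\in\R\times K$ with finitely many values such that $|\zeta|\le1/\eta_l$, where $l=l(x,y)$. We write $\Et$ for expectation over this pair, with $A$ held fixed. Put $\bar\chi_j^y=(\chi_{y_j}+\chi_{y_{j-1}})/2$ and
$$
G_j=\Et\,\zeta\one_{\{l<j\}}\chi_{y_l}\quad(0\le j\le J+1),\qquad
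N_j=\Et\,\zeta\one_{\{l\ge j\}}\bar\chi_j^y\quad(1\le j\le J).
$$
The error allowed at level $j$ is $\bar\omega_j=\Et\,\omega_j(x,y)$, where
$$
\omega_j(x,y)=2^{-|j-l|/2}+b_j(x)+\sum_{t=0}^j2^{(t-j)/2}b_t(y).
$$
From the bound on $\sum b_j$ and from \eqref{eq:critical},
\begin{equation}\label{eq:omega}
\sum_{j=1}^J\bar\omega_j\le C,\qquad\Et\,|\zeta|\one_{\{l<j\}}\frac{4^{-j}}\sigma\le16\,\bar\omega_j.
\end{equation}
Let $[t]_\theta$ be the point of $[-\theta,\theta]$ nearest to $t$, and let $\varphi(t)=\min((t-1)_+,1)$.

\begin{lemma}[Concentration for truncated tests]\label{lem:tests}
For every $c_0\in(0,1/2]$ there is $B=B(c_0)$ such that the following is likely. For all $x\in K$, all tests at $x$, all $1\le j\le J$ and all positive $\theta\ge\sup|N_j|$, the functions $\Lambda=[G_j]_\theta+N_j$ and $\psi=\one_{M_j}\varphi(-\chi_{x_j}G_j/\theta)$ satisfy
\begin{align}
|(P_m-P)(h_j^x\Lambda)|&\le c_0\theta^{-1}P(\one_{W_j^x}\Lambda^2)+4B(\bar\omega_j+\eta_j\theta),\label{eq:test1}\\
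\theta P_m\psi&\ge\tfrac12\theta P\psi-B(\bar\omega_j+\eta_j\theta).\label{eq:test2}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$ and a prefix $(x_0,\dots,x_j)$. This fixes $h_j^x$, $W_j^x$ and $M_j$. Below, $x$ ranges over the points with this prefix.

\emph{Step 1: random signs.} Let $P_m^\epsilon\gamma=m^{-1}\sum_i\epsilon_i\gamma(a_i)$ with independent uniform signs $\epsilon_i$. We claim that there is $Z\ge1$ with $\E Z\le C$ such that, for all such $x$, all $y\in K$ and $W\in\{W_j^x,M_j\}$,
\begin{equation}\label{eq:rad}
|P_m^\epsilon(h_j^x\bar\chi_j^y)|\lesssim Z\eta_l\omega_j(x,y)\ \text{ if }l\ge j,\qquad
|P_m^\epsilon(\one_W\chi_{y_l})|\lesssim Z\eta_l\omega_j(x,y)\ \text{ if }l<j.
\end{equation}
We use \eqref{eq:dev2} for the sample $(a_i,\epsilon_i)$, with the functions $\epsilon h_j^xh_t^y$ and $\epsilon\one_Wh_t^y$ at level $t$.

Let $l\ge j$. By \eqref{eq:wedge} and Lemma~\ref{lem:slabs}, $P(W_j^x\cap W_t^y)\lesssim2^{-j-t}b_j(x)b_t(y)/\sigma$ for $0\le t\le j$. Using \eqref{eq:critical},
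$$
|P_m^\epsilon(h_j^x\bar\chi_j^y)|\le\sum_{t\le j}|P_m^\epsilon(h_j^xh_t^y)|
\lesssim Z\eta_l\sum_{t\le j}\Big(2^{(t-j)/2}\sqrt{b_j(x)b_t(y)}+4^{t-l}\Big)\lesssim Z\eta_l\omega_j(x,y).
$$
Let $l<j$, and put $t=l-\lfloor(j-l)/2\rfloor$, which is nonnegative by \eqref{eq:sep}. As $W\subseteq\LL_{j-1}^x$, we have $P(W\cap W_i^y)\lesssim2^{-j-i}/\sigma$ for $i\le t$. By \eqref{eq:off} and Lemma~\ref{lem:overlap}(b),
\begin{align*}
|P_m^\epsilon(\one_W\chi_{y_l})|&\le\sum_{i\le t}|P_m^\epsilon(\one_Wh_i^y)|+2P_m(W\cap\LL_t^y)
\lesssim Z\big(\eta_t+2^{-j-t}/\sigma\big)\\
&\lesssim Z\eta_l\big(4^{t-l}+2^{2l-j-t}\big)\lesssim Z\eta_l\,2^{-(j-l)/2}.
\end{align*}
This proves \eqref{eq:rad}.

\emph{Step 2: localization.} Consider all the functions $\gamma=h_j^x\Lambda/(4\theta)$ and $\gamma=\psi$, each labelled with the number $\kappa=\bar\omega_j/\theta$. They are bounded by $1$ and lie in a finite-dimensional space. Apart from the linear term $h_j^xN_j/(4\theta)$, each value $\gamma(a_i)$ is obtained from $(\one_WG_j/\theta)(a_i)$ by a contraction that vanishes at $0$ and does not depend on $x$, the test or $\theta$. Symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT}, followed by \eqref{eq:rad}, give
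$$
\E\sup_{\kappa\le\tau}|(P_m-P)\gamma|\le C\tau,\qquad\tau>0.
$$
Talagrand's inequality \cite{B} says that for a class with $|\gamma|\le1$ and $P\gamma^2\le v$, with probability at least $1-e^{-u}$, the supremum of $|(P_m-P)\gamma|$ is at most twice its mean plus $C(\sqrt{vu/m}+u/m)$. Let
$$
\Theta(\gamma)=c_0P\gamma^2+B(\kappa+\eta_j).
$$
For $\tau=2^iB\eta_j$, $i\ge0$, apply the inequality to the class $\{\Theta\le2\tau\}$ with $u=m\tau/\sqrt B=2^i\sqrt B\,4^jw^2$. The resulting bound is $C\tau(B^{-1}+c_0^{-1/2}B^{-1/4}+B^{-1/2})$, which is at most $\tau$ for large $B$. For large $B$ we may also take a union bound over $i$, $j$ and the prefixes. So it is likely that $|(P_m-P)\gamma|\le\Theta(\gamma)$ for all $\gamma$. This gives \eqref{eq:test1}, and also \eqref{eq:test2} because $\psi^2\le\psi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} on corrected tessellations}\label{sec:proof}

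We assume the likely events of Lemma~\ref{lem:overlap}(a) and of Lemma~\ref{lem:tests}, the latter for an absolute constant $c_0$ chosen below. We also assume
\begin{equation}\label{eq:base}
|(P_m-P)(\chi_{x_0}\chi_{y_0})|\lesssim\sqrt{\eta_0},\qquad x,y\in K,
\end{equation}
which is likely by \eqref{eq:dev2}. All three hold with probability at least $1-3e^{-3w^2}\ge1-e^{-w^2}$.

For $\phi\in[-1,1]^m$ define
\begin{align*}
U_k^x(\phi)&=P_m\big(|\phi-\chi_x|\one_{(\LL_k^x)^c}\big),\\
V_y^x(\phi)&=P_m\big((\phi-\chi_{x_l})\chi_{y_l}\big)+\sum_{j=1}^l(P_m-P)(h_j^x\bar\chi_j^y),\qquad l=l(x,y).
\end{align*}
The first quantity counts the changes made outside the $k$-th layer. The second is the share of $x$ in the error on the pair $x,y$. Both are affine in $\phi$, since $|\phi-\chi_x|=1-\phi\chi_x$.

\subsection{Correcting one point}

\begin{lemma}[Fractional correction]\label{lem:fractional}
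For every $x\in K$ there is $\phi\in[-1,1]^m$ such that
\begin{equation}\label{eq:program}
U_k^x(\phi)\lesssim\eta_k\quad(0\le k\le J),\qquad|V_y^x(\phi)|\lesssim\eta_{l(x,y)}\quad(y\in K).
\end{equation}
\end{lemma}

\begin{proof}
There are finitely many distinct constraints. By the minimax theorem it suffices to find, for each test at $x$ and all $\mu_0,\dots,\mu_J\ge0$ with $\sum\mu_k\le1$, a vector $\phi\in[-1,1]^m$ with
\begin{equation}\label{eq:dual}
I:=\Et\,\zeta V_y^x(\phi)-\sum_k\frac{\mu_k}{\eta_k}U_k^x(\phi)\ge-C.
\end{equation}

\emph{Step 1: truncation.} Let $p_k=b_k(x)+\mu_k+\Et\one_{\{l=k\}}$, so that $\sum_kp_k\le7$, and set
$$
\theta_j=10\sum_{k=0}^J\frac{p_k}{\eta_k}\min(3^{k-j},5^{k-j}),\qquad0\le j\le J+1.
$$
Then
\begin{equation}\label{eq:theta}
\frac15\le\frac{\theta_{j+1}}{\theta_j}\le\frac13,\qquad\sum_{k\ge j}\frac{p_k}{\eta_k}\le\frac{\theta_j}{10},\qquad\sum_j\eta_j\theta_j\le C.
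\end{equation}
In particular $|N_j|\le\theta_j/10$, and $|G_k-G_j|\le\theta_j/10$ for $k\ge j$. Write
$$
H_j=[G_j]_{\theta_j},\qquad S_j=G_j-H_j,\qquad\Lambda_j=H_j+N_j,\qquad q=\sum_k\frac{\mu_k}{\eta_k}\one_{\LL_k^c}.
$$
Using $\chi_{x_J}-\chi_{x_l}=\sum_{l<j\le J}h_j$ and \eqref{eq:off}, we find $I=I_1+I_2+I_3$, where
\begin{gather*}
I_1=P_m\Big[(\phi-\chi_{x_J})G_{J+1}-q|\phi-\chi_{x_J}|+\sum_{j=1}^Jh_jS_j\Big],\\
I_2=\sum_{j=1}^JP(h_jH_j),\qquad I_3=\sum_{j=1}^J(P_m-P)(h_j\Lambda_j).
\end{gather*}
We shall compare both $I_1$ and $I_3$ with
$$
\Gamma=\sum_{k=1}^J\theta_kP(M_k\cap E_k),\qquad\text{where }E_k=\{|G_k^\circ|\ge2\theta_k\},\quad G_k^\circ(g)=G_k(\Pi_kg).
$$
Note that for a unit vector $v$,
\begin{equation}\label{eq:trace}
\chi_v(g)\ne\chi_v(\Pi_kg)\quad\text{implies}\quad|g_v|\le|g_{x_k}|.
\end{equation}

\emph{Step 2: the choice of $\phi$ and the gain $I_1$.} Let $D_k=S_{k+1}-S_k$, and note that $S_0=0$. We have $|G_{k+1}-G_k|+\theta_{k+1}\le\theta_k/2$. Hence, if $S_k\ne0$, then $S_{k+1}$ has the same sign and $|S_{k+1}|\ge|S_k|+\theta_k/2$. So at each point all nonzero $S_k$ and $D_k$ have one sign.

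At a sample point, let $\nu$ be the number of the layers $\LL_0,\dots,\LL_J$ that contain it. Put $\phi=\sign S_\nu$ if $S_\nu\ne0$, and $\phi=\chi_{x_J}$ otherwise. In the first case $\phi G_{J+1}-q\ge|G_\nu|-\theta_\nu/5\ge|S_\nu|$ by \eqref{eq:theta}. So in both cases the first two terms of the integrand of $I_1$ add up to at least $(\phi-\chi_{x_J})S_\nu$. By summation by parts and \eqref{eq:off}, the third term equals $\sum_{k<\nu}(\chi_{x_J}-\chi_{x_k})D_k$. The integrand is therefore at least
$$
\sum_{k<\nu}\big(|D_k|-\chi_{x_k}D_k\big)\ge\sum_{k=1}^J\theta_k\psi_k,\qquad\psi_k=\one_{M_k}\varphi(-\chi_{x_k}G_k/\theta_k).
$$
Indeed, if $\psi_k>0$ then $k<\nu$ by \eqref{eq:M}, and $-\chi_{x_k}D_k\ge\theta_k/2$.

The reflection in $x_k^\perp$ preserves $M_k$ and $G_k^\circ$, and reverses $\chi_{x_k}$ almost everywhere. As $\varphi$ is $1$-Lipschitz, this gives
$$
\theta_kP\psi_k\ge\tfrac12\theta_kP(M_k\cap E_k)-P(\one_{M_k}|G_k-G_k^\circ|).
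$$
By \eqref{eq:M}, Lemma~\ref{lem:slabs} and \eqref{eq:sep}, the set $M_k\cap\{|g_{y_l}|\le|g_{x_k}|\}$ has measure $O(4^{-k}/\sigma)$. So the last term is $O(\bar\omega_k)$ by \eqref{eq:trace} and \eqref{eq:omega}. Now \eqref{eq:test2}, \eqref{eq:omega} and \eqref{eq:theta} yield
\begin{equation}\label{eq:I1}
I_1\ge\Gamma/4-C(1+B).
\end{equation}

\emph{Step 3: the bias $I_2$.} Fix $j$ with $z_j\ne0$; the other terms vanish. Let $\mathcal O$ act as minus the identity on the span of $x_{j-1},x_j$ and as the identity on its orthogonal complement. It reverses $h_j$ almost everywhere, so
$$
|P(h_jH_j)|\le P\big(\one_{W_j}|G_j-G_j\circ\mathcal O|\big).
$$
The span has the orthonormal basis $z_j/\|z_j\|_2$ and $u=(x_j+x_{j-1})/\|x_j+x_{j-1}\|_2$. On $W_j$, both $|g_{x_j}|$ and $|g_u|$ are at most $\|z_j\|_2|\xi_j|$. If moreover $\chi_{y_l}(g)\ne\chi_{y_l}(\mathcal Og)$, then \eqref{eq:z} gives
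$$
|g_{y_l}|\le2|g_u|+2|\xi_j|\frac{|\ip{z_j}{y_l}|}{\|z_j\|_2}\le\beta|\xi_j|,\qquad\beta=\frac{12\cdot4^{-j}}{\|z_j\|_2}\ge12\cdot2^{-j}.
$$
By \eqref{eq:sep}, $s(x_j,y_l)+\beta\ge\sigma/2$. So Lemma~\ref{lem:slabs} bounds the probability of this event by $C4^{-j}/\sigma$. From \eqref{eq:omega} we get $|P(h_jH_j)|\lesssim\bar\omega_j$ and $|I_2|\le C$.

\emph{Step 4: the fluctuation $I_3$.} Let $F_j=G_j+N_j$. Considering the cases $|G_j|\le\theta_j$ and $|G_j|>\theta_j$, we see that $|\Lambda_j|\le2\min(|F_j|,\theta_j)$. Put $Y_j=Y_j'+Y_j''$, where
\begin{align*}
Y_j'&=2\,\Et\,|\zeta|\one_{\{l<j\}}\one\{|g_{y_l}|\le R_{j-1}^x\},\\
Y_j''&=2\,\Et\,|\zeta|\one_{\{l\ge j\}}\one\{|g_{y_l}|\le R_{j-1}^x+R_{j-1}^y\}.
\end{align*}
On $W_j$ we have
$$
|F_j-G_k^\circ|\le Y_j+\theta_k/10,\qquad j\le k\le J.
$$
Here the values of the test with $l\ge k$ account for $\theta_k/10$. The others are covered by \eqref{eq:wedge}, \eqref{eq:trace}, and the fact that $\bar\chi_j^y=\chi_{y_l}$ when $l\ge j$ and $|g_{y_l}|>R_{j-1}^y$.

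Suppose that $|F_j|\ge\max(2Y_j,5\theta_J)$ at a point of $W_j$, and let $k\ge j$ be the least index with $|F_j|\ge5\theta_k$. Then the point lies in $E_k$, and $\min(|F_j|,\theta_j)\le25\theta_k$. Consequently, everywhere on $W_j$,
\begin{equation}\label{eq:Lambda}
\frac{\Lambda_j^2}{\theta_j}\lesssim Y_j'+\frac{(Y_j'')^2}{\theta_j}+\frac{\theta_J^2}{\theta_j}+\sum_{k=j}^J\frac{\theta_k^2}{\theta_j}\one_{E_k}.
\end{equation}
We integrate the four terms over $W_j$. By \eqref{eq:wedge}, Lemma~\ref{lem:slabs}, \eqref{eq:sep} and \eqref{eq:omega}, the first gives $O(\bar\omega_j)$. For the second we also use Jensen's inequality, the bound $\zeta^2/\sigma\le16/\eta_0$ from \eqref{eq:critical}, and $b_j(x)\le\eta_j\theta_j$:
$$
P\big(\one_{W_j}(Y_j'')^2\big)\lesssim\Et\,\frac{\zeta^2}\sigma\,4^{-j}b_j(x)\big(b_j(x)+b_j(y)\big)\lesssim\frac{b_j(x)}{\eta_j}\,\bar\omega_j\le\theta_j\bar\omega_j.
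$$
The third gives at most $C2^{-j}3^{j-J}\theta_J\lesssim(2/3)^{J-j}\eta_J\theta_J$. By \eqref{eq:thin}, the fourth gives at most $8\sum_{k\ge j}(2/3)^{k-j}\theta_kP(M_k\cap E_k)$. Summing over $j$,
$$
\sum_{j=1}^J\theta_j^{-1}P(\one_{W_j}\Lambda_j^2)\le C_1(1+\Gamma).
$$
This estimate does not involve the sample, and the absolute constant $C_1\ge1$ does not depend on $c_0$. We choose $c_0=1/(4C_1)$. Then \eqref{eq:test1} gives $|I_3|\le\Gamma/4+C$. Together with \eqref{eq:I1} and Step 3, this proves \eqref{eq:dual}.
\end{proof}

\subsection{Rounding}

\begin{lemma}[Binary correction]\label{lem:binary}
For every $x\in K$, the bounds \eqref{eq:program} hold for some vector $f(x)\in\{-1,1\}^m$.
\end{lemma}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:fractional}, and let $\tilde\phi_i$ be independent signs with means $\phi_i$. Their variances are at most $2|\phi_i-\chi_x(a_i)|$. For each $t\le J$, consider the function $\chi_x\one_{(\LL_t^x)^c}$ and the functions $h_t^y$, $y\in K$. There are at most $\exp(C4^tw^2)$ of them. By Bernstein's inequality and a union bound, some outcome $f(x)=\tilde\phi$ satisfies
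$$
|P_m((\tilde\phi-\phi)\gamma)|\lesssim\sqrt{\eta_tP_m(|\phi-\chi_x|\gamma^2)}+\eta_t
$$
for all $t$ and all these functions $\gamma$. The first function gives $U_t^x(\tilde\phi)\lesssim\eta_t$. For $t\le l=l(x,y)$, Lemma~\ref{lem:overlap}(a) and \eqref{eq:critical} give
$$
P_m\big(|\phi-\chi_x|\one_{W_t^y}\big)\le2P_m(\LL_l^x\cap W_t^y)+U_l^x(\phi)\lesssim2^{-l-t}/\sigma+\eta_l\lesssim2^{l-t}\eta_l.
$$
Since $\chi_{y_l}=\sum_{t\le l}h_t^y$, it follows that $|V_y^x(\tilde\phi)-V_y^x(\phi)|\lesssim\sum_{t\le l}2^{(t-l)/2}\eta_l\lesssim\eta_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $f$ be given by Lemma~\ref{lem:binary}. By Lemma~\ref{lem:overlap}(a),
\begin{equation}\label{eq:final1}
d_H(f(x),\sign Ax)\le P_m(\LL_J^x)+U_J^x(f(x))\lesssim\rho.
\end{equation}
Let $x,y\in K$ and $l=l(x,y)=l(y,x)$. Summing the identities
$$
\chi_{x_j}\chi_{y_j}-\chi_{x_{j-1}}\chi_{y_{j-1}}=h_j^x\bar\chi_j^y+\bar\chi_j^xh_j^y
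$$
over $1\le j\le l$, we obtain
\begin{align*}
P_m(f(x)f(y))-P(\chi_{x_l}\chi_{y_l})={}&V_y^x(f(x))+V_x^y(f(y))+(P_m-P)(\chi_{x_0}\chi_{y_0})\\
&+P_m\big((f(x)-\chi_{x_l})(f(y)-\chi_{y_l})\big).
\end{align*}
The first three terms are $O(\eta_l)$ by \eqref{eq:program}, \eqref{eq:base} and \eqref{eq:critical}. By \eqref{eq:off}, the absolute value of the last is at most
$$
4P_m(\LL_l^x\cap\LL_l^y)+2U_l^x(f(x))+2U_l^y(f(y))\lesssim4^{-l}/\sigma+\eta_l\lesssim\eta_l.
$$
Thus $|d_H(f(x),f(y))-d(x_l,y_l)|\lesssim\eta_l$.

It remains to bound $\Delta=|d(x_l,y_l)-d(x,y)|$. Lemma~\ref{lem:chains} gives $\Delta\le2^{-l}$ and $|\ip{x_l}{y_l}-\ip xy|\le2\cdot4^{-l}$. For $a,b\in[0,\pi]$ one has
$$
|\cos a-\cos b|=2\sin\tfrac{a+b}2\,\sin\tfrac{|a-b|}2\ge\pi^{-1}|a-b|\sin a.
$$
Hence $s(x,y)\Delta\le2\cdot4^{-l}$, so $\sigma\Delta\le3\cdot4^{-l}$ and $\Delta\lesssim\eta_l$. By \eqref{eq:critical},
\begin{equation}\label{eq:final2}
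|d_H(f(x),f(y))-d(x,y)|\lesssim\eta_l\le\frac{\rho^{3/2}}{\sqrt{s(x,y)+\rho}}.
\end{equation}

Finally, take $w^2=c\delta^3m$ with a small constant $c\le1/8$, so that $\rho=c^{1/3}\delta$. If the constant $C$ in the theorem is large enough, then $w\ge\max(1,w(K))$, because $w(K)\ge\sqrt{2/\pi}$. The right sides of \eqref{eq:final1} and \eqref{eq:final2} are at most $c^{1/3}$ times those of \eqref{eq:close} and \eqref{eq:main}. The theorem follows. \qed

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We place the configurations of \cite{LN} in a small cap, and add pairs of points that force the codes in the cap to have short descriptions. Put
$$
R=2r,\qquad k=\big\lfloor(R/(300\e))^2\big\rfloor\ge4,\qquad N=\big\lfloor\exp(w^2/(32R^2))\big\rfloor.
$$
The assumption on $w$ gives $N\ge\max(k^2,1/R)$. Let $T\ge0$ be the largest integer with $2^TR\le1$ and $2^{-T}R\ge\e$. Take orthonormal vectors $o,p,e_1,\dots,e_N$, and write $x(u)=\sqrt{1-R^2}\,o+Ru$. For $k$-element sets $S_1,\dots,S_N\subseteq\{1,\dots,N\}$ let $u_j=k^{-1/2}\sum_{i\in S_j}e_i$. The set $K$ consists of the \emph{cap points} $x(e_i)$, $x(u_j)$ and the points
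$$
y_t^\pm=\cos(2^tR)\,o\pm\sin(2^tR)\,p,\qquad0\le t\le T.
$$
Then $w(K)\le2+R\sqrt{2\log(4N)}\le w$. We use only the pairs $(y_t^+,y_t^-)$, $(x(e_i),x(u_j))$, and $(x,y_t^\pm)$ with $x$ a cap point. All of them have separation at least $r$.

Let $f$ be as in the theorem, and let $I_t$ be the set of coordinates where $f(y_t^+)\ne f(y_t^-)$. Then $|I_t|\le2^tRm$. A cap point $x$ makes the same angle $\beta\in[2^tR,\pi/2]$ with $y_t^+$ and $y_t^-$, and $(\beta-2^tR)\sin(2^tR)\le R^2$. The fraction of coordinates where $f(y_t^+)=f(y_t^-)\ne f(x)$ equals
$$
\tfrac12\big[d_H(f(x),f(y_t^+))+d_H(f(x),f(y_t^-))-d_H(f(y_t^+),f(y_t^-))\big]\le\frac{\beta-2^tR}\pi+\frac{3\e}2\le2^{1-t}R.
$$
So the set $B_x$ of coordinates where $f(x)\ne f(x(e_1))$ satisfies
\begin{equation}\label{eq:Bx}
|B_x\setminus I_t|\le4\cdot2^{-t}Rm,\qquad0\le t\le T.
\end{equation}
Let $I_{T+1}$ consist of all coordinates if $2^{T+1}R>1$, and let it be empty otherwise. In both cases $I=\bigcup_{t\le T+1}I_t$ satisfies $|B_x\setminus I|\le8\e m$.

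Split $I$ into the blocks $I_t\setminus\bigcup_{t'<t}I_{t'}$, and number the elements of each block starting from $1$. Block $t$ has at most $a=2^tRm$ elements, and by \eqref{eq:Bx} at most $b=8\cdot2^{-t}Rm$ of them lie in $B_x$. The number of subsets of $\{1,\dots,\lfloor a\rfloor\}$ with at most $b$ elements is at most
$$
4^{tb}(1+4^{-t})^a\le\exp\big((12t+1)2^{-t}Rm\big).
$$
Multiplying over $t$ and over the $2N$ cap points, we see that the record of all the sets $B_x\cap I$, in this numbering, takes at most $\exp(CNRm)$ values.

The record and $m$ determine each $d(x(e_i),x(u_j))$ to within $17\e$. This distance takes one of two values according to whether $i\in S_j$, and they differ by at least $R/(\pi\sqrt{2k})>60\e$. So the record and $m$ determine $S_1,\dots,S_N$. If every choice of these sets admits a map with $m\le m_0$, then
$$
\binom Nk^N\le m_0\exp(CNRm_0)\le\exp((C+1)NRm_0).
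$$
Hence $Rm_0\gtrsim k\log(N/k)\ge\frac k2\log N\gtrsim w^2/\e^2$, as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:sign}}

Let $K\subset S^{n-1}$ consist of $e_2$ and the normalizations of the vectors $e_1+z$, where $z\perp e_1,e_2$ and $\|z\|_2\le w/(2\sqrt n)$. Then $w(K)\le2+w/2\le w$. For large $n$, with probability at least $0.95$, the matrix formed by the last $n-2$ columns of $A$ has all $m$ singular values at least $\sqrt n/2$. In that case $Az$ takes every value of norm at most $w/4$.

By Chebyshev's inequality, with probability at least $0.95$ the set $I=\{i:|\ip{a_i}{e_1}|<5\e\}$ has between $3\e m$ and $5\e m$ elements. A vector with entries $\pm5\e$ on $I$ and $0$ elsewhere then has norm at most $(5\e)^{3/2}\sqrt m\le w/4$. So $\sign A(e_1+z)$ can be prescribed on $I$ while it stays unchanged off $I$. Thus $d_A(\cdot,e_2)$ takes two values at least $3\e$ apart on points of $K$ orthogonal to $e_2$. One of them differs from $1/2$ by more than $\e$. \qed

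\end{document}
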